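# The least slack of memoryless predefined-time consensus protocols with a graph-independent consensus value

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predefined-time consensus protocol guarantees agreement by a deadline, but it may finish much earlier. This paper determines how much of this slack is unavoidable. We consider scalar integrators on all connected, undirected, unweighted graphs with at most $N$ agents, where $N\ge9$. The agents run the same memoryless, possibly discontinuous law of the relative states, and the consensus value must be a locally Lipschitz function of the initial states that does not depend on the graph. We first prove that a fixed-time protocol of this kind can compute only the average, a log-sum-exp mean, the maximum or the minimum. We then measure the slack by the ratio of the longest settling time to the shortest one from large initial disagreements. The infimum of this ratio is exactly $N/(2-2\cos(\pi/N))$ for the average, $N-1$ for every log-sum-exp mean, and $1$ for the maximum and the minimum. The lower bounds hold already on static, unperturbed networks. Explicit protocols approach these ratios even under bounded disturbances and switching with a known dwell time.

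## 1. Introduction

In the leaderless consensus problem, agents that interact only with their neighbors must agree on a function of their initial states [3]. Protocols are known for the average [3], for power and other quasi-arithmetic means [4, 5], for the maximum and the minimum [5], and for the midpoint of these two [6]. The median can be reached if the agents store their initial values [7].

Fixed-time protocols have a settling time that is bounded independently of the initial states [8, 9]. When the bound is a design parameter $T_c$, one speaks of predefined-time consensus. One way to obtain it is a time-varying gain, which needs a clock shared by the network. The other is an autonomous nonlinear protocol, which needs no clock but usually finishes well before $T_c$.

Aldana-López, Gómez-Gutiérrez, Defoort, Sánchez-Torres and Muñoz-Vázquez [1] made this slack a design criterion. They enlarged the family of autonomous protocols and showed in simulations that the new parameters reduce it. The family was enlarged again in [2] with the same purpose. Still, the settling times reported in [1] for ten agents stay below $0.26\,T_c$. This raises the question of whether some better nonlinearity removes the slack.

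We answer this question for all anonymous memoryless protocols that use relative states and whose consensus value is graph-independent and locally Lipschitz. The control law need only be locally bounded and continuous almost everywhere. For connected unweighted graphs with at most $N\ge9$ agents, the results are as follows.

1. The consensus value belongs to a single one-parameter family, which runs from the minimum through the average to the maximum. Except at its two ends, the protocol must be a sum of pairwise terms (Theorem 1).
2. The slack ratio is at least $N/(2-2\cos(\pi/N))\sim N^3/\pi^2$ for the average, and at least $N-1$ for the log-sum-exp means, whatever the nonlinearity (Theorem 2).
3. These bounds are sharp, and for the maximum and the minimum the slack can be made arbitrarily small. This remains true under bounded disturbances and switching with a known dwell time (Theorem 3).

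Section 2 collects the background. Section 3 states the problem and proves the three theorems. Section 4 compares them with earlier work and discusses their limits, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Graph theory

All graphs are undirected, connected and unweighted. We write $\mathcal N_i$ for the set of neighbors of vertex $i$ and $\mathcal Q$ for the Laplacian. Put
$$\lambda^*=2-2\cos(\pi/N).$$

**Lemma 1** (Fiedler [10])**.** *If a connected graph has at most $N$ vertices, then $x^T\mathcal Qx\ge\lambda^*\|x\|_2^2$ for all $x\perp\mathbf 1$.*

A switched network is a piecewise constant family of such graphs on a fixed vertex set, with finitely many switches in each bounded interval. It has *dwell time* $t_d$ if consecutive switches are at least $t_d$ apart.

### 2.2. On Filippov solutions and predefined-time stability

For a locally bounded measurable map $F$, let $K[F](x)$ be its Filippov set, the convex hull of its essential limit values at $x$. Solutions of $\dot x=F(x)+d(t)$ are absolutely continuous solutions of $\dot x\in K[F](x)+d(t)$. We use the following standard facts (see [11, 12] for the first three).

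* **(F1)** $K[F](x)$ is nonempty, compact and convex, and it ignores changes of $F$ on null sets. Solutions exist from every point and can be continued while they remain bounded.
* **(F2)** If $F_i$ is continuous at $x$, then $v_i=F_i(x)$ for all $v\in K[F](x)$. If $F$ is continuous at $x$ and $d=0$, every solution from $x$ has initial velocity $F(x)$.
* **(F3)** Let $F(x)=\sum_e h(\ell_e(x))v_e(x)$, where the $\ell_e$ are nonzero linear forms and the $v_e$ are continuous. Then every element of $K[F](x)$ has the form $\sum_eq_ev_e(x)$ with $q_e\in K[h](\ell_e(x))$.
* **(F4)** If $g$ is absolutely continuous and $Z\subset\mathbb R$ is null, then $\dot g=0$ almost everywhere (a.e.) on $g^{-1}(Z)$. In particular, at a.e. time, agents with equal states have equal velocities.

For $0<\eta<1$ and $r>0$, let
$$\omega(s)=\frac{\pi r}{2\eta}\Big[(s/r)^{1-\eta}+(s/r)^{1+\eta}\Big],\qquad \tau(s)=\int_0^s\frac{d\sigma}{\omega(\sigma)}=\frac2\pi\arctan\big((s/r)^\eta\big).\tag{1}$$
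This is the nonlinearity of [9]. The scalar system $\dot s=-\omega(s)$ settles at time $\tau(s(0))<1$, and this time tends to $1$ as $s(0)\to\infty$. Thus a scalar system has no slack for large initial conditions.

## 3. Main results

### 3.1. Problem statement

Consider $n$ agents, $2\le n\le N$, with dynamics
$$\dot x_i=u_i+d_i(t),\qquad x_i\in\mathbb R,\qquad |d_i(t)|\le L,$$
where the $d_i$ are measurable. Let $R(x)=\max_ix_i-\min_ix_i$. The *settling time* $T$ of a solution is the first time at which $R=0$.

**Definition 1.** A *protocol* is a family of symmetric functions $f_k:\mathbb R^k\to\mathbb R$, $1\le k<N$, each locally bounded and continuous at almost every point. An agent with $k$ neighbors applies
$$u_i=f_k\big((x_j-x_i)_{j\in\mathcal N_i}\big).$$
A *run* is a maximal solution with $d=0$ on a static graph with $2\le n\le N$ vertices.

The functions $f_k$ may depend on $N$ in any way. Both protocols of [1], with unit weights and a common gain, have this form.

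**Definition 2.** A protocol is *admissible* if all runs settle, their settling times are bounded, and there are locally Lipschitz functions $\chi_n:\mathbb R^n\to\mathbb R$ such that $x(T)=\chi_n(x(0))\mathbf 1$ for every run with $n$ agents.

Since only relative states are used, $\chi_n(x+c\mathbf 1)=\chi_n(x)+c$. Hence the Lipschitz condition is automatic if $\chi_n$ is nondecreasing in each argument.

**Definition 3.** The *slack ratio* of an admissible protocol is $\mathcal S=T_+/T_-\in[1,\infty]$, where, over all runs,
$$T_+=\sup T,\qquad T_-=\lim_{\rho\to\infty}\inf\{T:\ R(x(0))\ge\rho\}.$$

Here $T_+$ is the best deadline that can be announced. Small initial disagreements are left out of $T_-$ because an autonomous protocol settles quickly from the last points of its own trajectories. Multiplying the protocol by a positive gain does not change $\mathcal S$.

For real $\mu\neq0$, define the log-sum-exp mean
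$$M_\mu(x)=\frac1\mu\ln\Big(\frac1n\sum_{i=1}^ne^{\mu x_i}\Big).$$
Let $M_0$, $M_\infty$ and $M_{-\infty}$ be the average, the maximum and the minimum. Finally, put
$$\mathcal S_\mu=\frac m\nu,\qquad (m,\nu)=\begin{cases}(N,\ \lambda^*)&\mu=0,\\ (N-1,\ 1)&0<|\mu|<\infty,\\ (1,\ 1)&\mu=\pm\infty.\end{cases}\tag{2}$$
Our objective is to show that the $M_\mu$ are the only possible consensus values, and that $\mathcal S_\mu$ is the infimum of the slack ratio for $M_\mu$.

### 3.2. Consensus values of admissible protocols

Fix an admissible protocol, and put
$$h=f_1,\qquad C(s,t)=h(s)+h(t)-f_2(s,t).$$
For $x\in\mathbb R^n$, write $h_{ij}=h(x_j-x_i)$. For a nonempty set $J\not\ni i$, write $u_i(J)=f_{|J|}((x_j-x_i)_{j\in J})$.

Call $x$ *regular* if its coordinates are distinct and $f_{|J|}$ is continuous at $(x_j-x_i)_{j\in J}$ for all such $i$ and $J$. Call it *generic* if, in addition, $\chi_n$ is differentiable at $x$. By Rademacher's theorem, almost every point is generic.

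**Lemma 2.** *(a) If $s>0$ and $h$ is continuous at $s$ and $-s$, then $h(s)>h(-s)$.*

*(b) Let $x$ be generic and $w=\nabla\chi_n(x)$. There are numbers $b_i$ such that*
$$\sum_iw_i=1,\qquad\sum_ib_i=0,\qquad w_ih_{ij}+w_jh_{ji}=b_i+b_j\quad(i\ne j),\tag{3}$$
$$w_iu_i(J)=\sum_{j\in J}w_ih_{ij}-(|J|-1)b_i.\tag{4}$$
*In particular, for distinct $i,j,k$,*
$$b_i=w_i\,C(x_j-x_i,x_k-x_i).\tag{5}$$

*Proof.* (a) Start two agents at distance $s$. If $h(s)=h(-s)$, a rigid translation is a run that never settles. If $h(s)<h(-s)$, the distance increases whenever it is near $s$, so it never falls below $s$. Both cases contradict admissibility.

(b) The identity $\chi_n(x+c\mathbf 1)=\chi_n(x)+c$ gives $\sum w_i=1$. The tail of a run is a run, so $\chi_n$ is constant along each run up to time $T$. By (F2), on every connected graph,
$$\sum_iw_iu_i(\mathcal N_i)=0.\tag{6}$$
For $n=2$, take $b_i=0$.

For $n\ge3$, let $J_i$ be the set of all agents other than $i$, and let $p_{ij}=w_i[u_i(J_i)-u_i(J_i\setminus\{j\})]$. Delete from the complete graph the edges $ij$ with $j\in J_i\setminus J$. The result is connected. Comparing (6) for the two graphs gives
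$$w_iu_i(J_i)-w_iu_i(J)+\sum_{j\in J_i\setminus J}p_{ji}=0.$$
Deleting a single edge shows that $p_{ji}=-p_{ij}$. Therefore
$$w_iu_i(J)=b_i+\sum_{j\in J}p_{ij},\qquad b_i:=w_iu_i(J_i)-\sum_{j\in J_i}p_{ij}.$$
The $b_i$ sum to zero by (6) and antisymmetry. Taking $J=\{j\}$ gives $w_ih_{ij}=b_i+p_{ij}$, and (3) and (4) follow. ∎

Identity (4) says nothing about an agent with $w_i=0$, and the set of such agents may change with $x$, as it does for the median. To deal with this, we replace each of three agents by a tiny cluster of three. For $y\in\mathbb R^3$, write $C_i(y)=C(y_j-y_i,y_k-y_i)$, where $\{i,j,k\}=\{1,2,3\}$.

**Lemma 3.** *Let $N\ge9$. There are constants $\gamma_1,\gamma_2,\gamma_3,c_+,c_-$ with the following property. For every regular $y\in\mathbb R^3$, writing $h_{ij}=h(y_j-y_i)$, there is a $3\times3$ matrix $(w_{ik})$ such that*
$$\sum_{i,k}w_{ik}=1,\qquad\sum_{i,k}w_{ik}\gamma_k=0,\tag{7}$$
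$$w_{ik}(C_i(y)-\gamma_k)=0,\tag{8}$$
$$w_{ik}(h_{ij}-\gamma_k)+w_{jk'}(h_{ji}-\gamma_{k'})=0\qquad(i\ne j,\ \text{all }k,k'),\tag{9}$$
$$w_{ik}(c_+-\gamma_k)+w_{i,k+1}(c_--\gamma_{k+1})=0\qquad(k=1,2).\tag{10}$$

*Proof.* Choose $\epsilon_l\downarrow0$ such that $h$ is continuous at $\pm\epsilon_l$. Choose regular points $\xi^l\to0$ in $\mathbb R^3$, so close to $(0,\epsilon_l,2\epsilon_l)$ that
$$|h(\pm(\xi^l_{k+1}-\xi^l_k))-h(\pm\epsilon_l)|<1/l,\qquad k=1,2.$$
By local boundedness we may pass to a subsequence along which $h(\pm\epsilon_l)\to c_\pm$ and $C_k(\xi^l)\to\gamma_k$. These choices do not involve $y$.

Given $y$, choose a generic $x^l\in\mathbb R^9$ within $1/l$ of the point $(y_i+\xi^l_k)_{i,k}$. Since $\xi^l$ is regular, we can also arrange that the values of $h$ and $C$ inside each cluster differ by less than $1/l$ from those at $\xi^l$. The gradients $\nabla\chi_9(x^l)$ are bounded, so a subsequence converges to some $(w_{ik})$.

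Apply (5) to agent $(i,k)$ and the two other members of its cluster. This gives $b^l_{ik}\to w_{ik}\gamma_k$. Applying it instead with one member of each other cluster gives $b^l_{ik}\to w_{ik}C_i(y)$, which proves (8). Relations (7), (9) and (10) are limits of (3). The last two come from pairs in different clusters and from consecutive members of one cluster, respectively. ∎

**Theorem 1.** *Let $N\ge9$. For every admissible protocol there is $\mu\in[-\infty,\infty]$ such that $\chi_n=M_\mu$ for all $2\le n\le N$. If $\mu$ is finite, then almost everywhere*
$$f_k(s_1,\dots,s_k)=\sum_{j=1}^kh(s_j),\qquad h(-s)=-e^{-\mu s}h(s),\qquad s\,h(s)>0.\tag{11}$$

*Proof.* Call a number $c$ *pivotal* if for a.e. $y\in\mathbb R^3$ there is an index $i$ such that $C_i(y)=c$ and $h_{ij}=c$ for both $j\ne i$.

*Step 1. If $c$ is pivotal, then $h=c$ a.e. on $I$ and $C=c$ a.e. on $I^2$, where $I$ is $(0,\infty)$ or $(-\infty,0)$.*

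The set $B=\{h=c\}$ has positive measure, and $B\cap(-B)$ is null by Lemma 2(a). For a.e. $(s,t)\in B^2$, the point $y=(0,s,s+t)$ has $h_{21}\ne c$ and $h_{32}\ne c$. So the index must be $i=1$, and $s+t\in B$. By Lemma A.1, $B$ lies in a half-line $I$ up to a null set. Thus the index is a.e. that of the lowest point if $I=(0,\infty)$, and that of the highest point otherwise. This proves the claim.

Now apply Lemma 3, and put $W_i=\sum_kw_{ik}$.

*Step 2. If the $\gamma_k$ are not all equal, then $0$ is pivotal.*

By (8), $w_{ik}\ne0$ implies $\gamma_k=C_i(y)$. Hence every row of the matrix has a zero entry. Let row $i$ be nonzero. Using (9) with $w_{ik}\neq0$ and $w_{jk'}=0$ gives $h_{ij}=C_i(y)$ for both $j\ne i$. Some nonzero entry of row $i$ is next to a zero entry, so (10) gives $C_i(y)\in\{c_+,c_-\}$.

By (7) and (8), $\sum W_i=1$ and $\sum W_iC_i(y)=0$. So the nonzero rows cannot all have the same nonzero value of $C_i(y)$. If $c_+c_-=0$, it follows that $0$ is pivotal.

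Otherwise $c_+\ne c_-$ and both are pivotal. By Step 1, $h$ is then a.e. constant on each half-line. Two agents approach each other at constant speed, so the settling times are unbounded. This is excluded.

*Step 3. If the $\gamma_k$ are equal, then either $0$ is pivotal, or $C=0$ and $h(-s)=-e^{-\mu s}h(s)\neq0$ a.e. for some real $\mu$.*

By (7), the common value of the $\gamma_k$ is $0$. Hence
$$\sum_iW_i=1,\qquad W_iC_i(y)=0,\qquad W_ih_{ij}+W_jh_{ji}=0.\tag{12}$$
By Lemma 2(a), $h_{ij}$ and $h_{ji}$ are not both zero. Let $A=\{s:h(s)h(-s)\ne0\}$.

If $A$ is null, then (12) forces $W_iW_j=0$ for $i\neq j$ and a.e. $y$. So exactly one $W_i$ is nonzero, and (12) shows that $0$ is pivotal.

Suppose that $A$ has positive measure, and put $\psi(s)=-h(s)/h(-s)$ on $A$. For a.e. $(s,t)\in A^2$, the point $y=(0,s,s+t)$ has $W_2=\psi(s)W_1$ and $W_3=\psi(t)W_2$. So all $W_i$ are nonzero, and (12) gives
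$$s+t\in A,\qquad\psi(s+t)=\psi(s)\psi(t),\qquad C(s,s+t)=0.$$
Since $A=-A$, Lemma A.1 shows that $A$ has full measure. Hence $C=0$ a.e., and $\psi(s)=e^{\mu s}$ a.e. by Lemma A.2.

*Step 4. Identification of $\chi_n$.*

In the second case of Step 3, all $b_i$ vanish for a.e. $x$. Then (3) gives $w_j=e^{\mu(x_j-x_i)}w_i$ and $\sum w_i=1$, that is, $\nabla\chi_n=\nabla M_\mu$. Both functions are locally Lipschitz and vanish at $0$, so they coincide. All $w_i$ are positive, so (4) and Lemma 2(a) give (11).

It remains to treat the case where $0$ is pivotal. By reflection, assume $I=(-\infty,0)$. Then $h>0$ a.e. on $(0,\infty)$ by Lemma 2(a). For a.e. $x$, label the agents so that $x_1<\dots<x_n$.

For $j\ge3$, (5) with agents $1$ and $2$ gives $b_j=0$. Hence $w_1h_{12}=b_1+b_2=0$, so $w_1=0$. Then $b_1=0$, and all $b_j$ vanish. Now (3) gives $w_jh_{jn}=0$, so $w_j=0$ for all $j<n$. Thus $\nabla\chi_n=\nabla M_\infty$ a.e., and $\chi_n=M_\infty$. ∎

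**Remark 1.** No admissible protocol computes the median. If the protocol is odd, then $M_\mu=M_{-\mu}$, so $\mu=0$. Thus the sum-over-edges form of the second protocol of [1] is the only possible form of an odd admissible protocol. The case excluded at the end of Step 2 does occur if finite-time convergence suffices: an example is the signed protocol of [6].

### 3.3. Lower bounds on the slack

Replacing $f_k(s)$ by $-f_k(-s)$ changes the sign of $\mu$ and preserves $\mathcal S$. So assume (11) with $0\le\mu<\infty$. Let $Z$ be the null set consisting of $0$ and all $s$ such that $h$ is discontinuous at $s$ or $-s$.

By (F3), each element of the Filippov set is a sum of contributions of the edges:
$$\text{the edge }ij\text{ adds }q\text{ to }\dot x_i\text{ and }-e^{-\mu s}q\text{ to }\dot x_j,\quad\text{where }s=x_j-x_i,\ q\in K[h](s).\tag{13}$$
Here $sq\ge0$, and $q=h(s)$ if $s\notin Z$.

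On the path with $n$ vertices, put $g_i=x_{i+1}-x_i$ and $\vartheta_i=e^{-\mu g_i}$. With $q_0=q_n=0$, we get for a.e. $t$
$$\dot g_i=q_{i+1}-(1+\vartheta_i)q_i+\vartheta_{i-1}q_{i-1},\qquad1\le i<n.\tag{14}$$
The function $h$ need not be monotone, so we cannot compare different solutions. The order of the agents is nevertheless preserved.

**Lemma 4.** *If a run on the path starts with all $g_i\ge0$, then all $g_i$ remain nonnegative, and all $q_i\ge0$ at a.e. time.*

*Proof.* At a given time, let $J=\{i:g_i<0\text{ or }q_i<0\}$. On $J$ we have $g_i\le0$ and $q_i\le0$, and off $J$ we have $q_i\ge0$. The coefficient of $q_i$ in $\sum_{j\in J}\dot g_j$ is
$$1_J(i-1)+\vartheta_i1_J(i+1)-(1+\vartheta_i)1_J(i).$$
It is nonpositive on $J$ and nonnegative off $J$. So $\sum_{j\in J}\dot g_j\ge0$. By (F4), this sum is a.e. the derivative of $\sum_i\min(g_i,0)$, which therefore stays equal to zero.

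Consequently $J=\{i:q_i<0\}$, and the sum vanishes a.e. If $J$ were nonempty, its smallest index would contribute a strictly positive term. ∎

**Theorem 2.** *Let $N\ge9$. Every admissible protocol with consensus value $M_\mu$ has $\mathcal S\ge\mathcal S_\mu$. More precisely, if $0\le\mu<\infty$ and $\Theta=\int_0^\infty ds/h(s)$, then $0<\Theta<\infty$ and*
$$T_+\ge\Theta/\nu,\qquad T_-\le\Theta/m.$$

*Proof.* For $\mu=\pm\infty$ there is nothing to prove, so let $0\le\mu<\infty$.

Consider a run on a path, starting with all gaps equal to $\rho$. Fix $\delta>0$ and put $z_i=q_i+\delta$, which is positive by Lemma 4. For a continuous function $\beta$, we have a.e.
$$\frac d{dt}\int_0^{g_i}\frac{\beta(s)\,ds}{h(s)+\delta}=\frac{\beta(g_i)\,\dot g_i}{z_i}.\tag{15}$$
When $g_i\notin Z$, this is the chain rule. When $g_i\in Z$, both sides vanish a.e., by (F4) and because the integral is locally Lipschitz in $g_i$.

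*A slow run for $\mu=0$.* Take $n=N$ and $v_i=\sin(i\pi/N)$, and define
$$P=\sum_{i=1}^{N-1}v_i^2\int_0^{g_i}\frac{ds}{h(s)+\delta}.$$
By (14), $\dot g_i=z_{i+1}-2z_i+z_{i-1}$. Since $v_0=v_N=0$, (15) and the arithmetic–geometric mean inequality give
$$\dot P=\sum_{i=0}^{N-1}\Big(v_i^2\frac{z_{i+1}}{z_i}+v_{i+1}^2\frac{z_i}{z_{i+1}}\Big)-2\sum_iv_i^2\ \ge\ 2\sum_iv_iv_{i+1}-2\sum_iv_i^2=-\lambda^*\sum_iv_i^2.$$
The last equality uses $v_{i-1}+v_{i+1}=2\cos(\pi/N)v_i$. Since $P(T)=0$, we obtain $\lambda^*T\ge\int_0^\rho ds/(h+\delta)$.

*A slow run for $\mu>0$.* Take $n=3$, and define
$$P=\int_0^{g_1}\frac{e^{-\mu s}\,ds}{(1+e^{-\mu s})(h(s)+\delta)}+\int_0^{g_2}\frac{ds}{(1+e^{-\mu s})(h(s)+\delta)}.$$
Since $0<\vartheta_i\le1$, (14) gives
$$\dot g_1\ge z_2-(1+\vartheta_1)z_1,\qquad\dot g_2\ge\vartheta_1z_1-(1+\vartheta_2)z_2.$$
Therefore
$$\dot P\ge\frac{\vartheta_1}{1+\vartheta_1}\frac{z_2}{z_1}+\frac{\vartheta_1}{1+\vartheta_2}\frac{z_1}{z_2}-\vartheta_1-1\ \ge\ \frac{\vartheta_1}2\Big(\frac{z_2}{z_1}+\frac{z_1}{z_2}-2\Big)-1\ \ge\ -1.$$
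Hence $T\ge P(0)=\int_0^\rho ds/(h+\delta)$.

In both cases, letting $\delta\to0$ and $\rho\to\infty$ gives $T_+\ge\Theta/\nu$. In particular $\Theta$ is finite.

*A fast run.* On the complete graph with $N$ vertices, place $N-1$ agents together at a distance $g\notin Z$ above agent $1$. The Filippov set is convex and invariant under permutations of these $N-1$ agents. So it contains a vector in which they all have the same velocity.

In (13), the contributions of the edges among these agents cancel in the sum of their velocities. So their common velocity is $-e^{-\mu g}h(g)$, while agent $1$ has velocity $(N-1)h(g)$.

Define $g(t)$ by
$$t=\int_{g(t)}^\rho\frac{ds}{(N-1+e^{-\mu s})\,h(s)}.$$
The function $g$ is Lipschitz because $h$ is locally bounded. Its inverse is absolutely continuous, so $g(t)\notin Z$ for a.e. $t$. Integrating the velocities above therefore gives a run with gap $g(t)$. Since $N-1+e^{-\mu s}\ge m$, it settles by time $\Theta/m$, for every $\rho$. ∎

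**Example 1.** For $N=10$, the size used in the simulations of [1], $\mathcal S_0\approx102.16$. Suppose that the second protocol of [1], with a common gain, meets the deadline $T_c=1$ s on the path with ten agents. Then, on the complete graph, it has runs from arbitrarily large disagreements that settle within $0.0098$ s. This holds for every choice of its parameters, and for every other admissible average-consensus protocol.

### 3.4. Robust predefined-time algorithms approaching the least slack

Let $\omega$ be as in (1), and let $\kappa>0$ and $\zeta=N^2L$. For $0\le\mu<\infty$, we use
$$u_i=\sum_{j\in\mathcal N_i}\min\{1,e^{\mu(x_j-x_i)}\}\,\big[\kappa\,\omega(|x_j-x_i|)+\zeta\big]\operatorname{sign}(x_j-x_i).\tag{16}$$
For $\mu=\infty$, we use
$$u_i=\kappa\,\omega(a_i)+\zeta\,1_{\{e_i>0\}},\qquad a_i=\max_{j\in\mathcal N_i}(x_j-x_i)_+,\qquad e_i=\sum_{j\in\mathcal N_i}(x_j-x_i).\tag{17}$$
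Negative $\mu$ are handled by reflection, so we assume $\mu\ge0$ in the proofs. We begin with a coarse estimate.

**Lemma 5.** *On every switched network with at most $N$ agents and $|d_i|\le L$, all solutions under (16) or (17) satisfy*
$$T\le N^3\tau(R(x(0)))/\kappa,$$
*and $R=0$ for all $t\ge T$. If $d=0$, then $x(T)=M_\mu(x(0))\mathbf 1$.*

*Proof.* Let $x_{(1)}\le\dots\le x_{(n)}$ be the ordered states, and put
$$V=\sum_{k<n}(n-k)(x_{(n)}-x_{(k)}),\qquad R\le V\le N^2R.$$
Consider a time at which $R>0$ and agents with equal states have equal velocities. By connectivity, some edge has a gap of at least $R/N$.

*Protocol (16).* The coefficient of $x_{(k)}$ in $V$ is $k-n$ for $k<n$, and $n(n-1)/2$ for $k=n$. Let $p_i$ be the mean of these coefficients over the ranks occupied by the agents with state $x_i$. Then $\dot V=\sum p_i\dot x_i$.

We use (13). Edges with zero gap contribute nothing. If $s=x_j-x_i>0$, then $p_i\le-1$ and $p_i-p_j\le-1$, so $p_i-e^{-\mu s}p_j\le-1$. Such an edge contributes at most $-\kappa\omega(s)-\zeta$. The disturbances contribute at most $n(n-1)L\le\zeta$.

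*Protocol (17).* Among the highest agents, one has a lower neighbor. For this agent $a_i=0$ and $e_i<0$, so the maximum moves with velocity $d_i$. Every agent has $\dot x_i\ge\kappa\omega(a_i)-L$. One of the lowest agents has $e_i>0$ and gains a further $\zeta$. Hence $\dot V\le n(n-1)L-\zeta-\kappa\omega(R/N)$.

In both cases $\dot V\le-\kappa\omega(V/N^3)$ a.e. while $V>0$. So $V$ never increases, velocities stay bounded, and solutions exist for all time. The quantity $\tau(V/N^3)$ decreases at rate at least $\kappa/N^3$ while it is positive, which gives the bound on $T$.

Let $d=0$. By (13), protocol (16) conserves $\sum e^{\mu x_i}$ if $\mu>0$, and $\sum x_i$ if $\mu=0$. Protocol (17) keeps the maximum fixed until time $T$, as seen above. ∎

In particular, both protocols are admissible. We now take the exponents $1\pm\eta$ close to one.

**Theorem 3.** *Let $N\ge2$, $\mu\in[-\infty,\infty]$, $L\ge0$, $T_c>0$, $t_d>0$ and $0<\varepsilon<1$. There are parameters $\kappa,\eta,r$ and a threshold $\rho$ for which the protocol above has the following property. On every switched network with at most $N$ agents and dwell time $t_d$, and for all disturbances $|d_i|\le L$, every solution satisfies $T\le T_c$, and*
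$$T\ge(1-\varepsilon)\,T_c/\mathcal S_\mu\qquad\text{whenever }R(x(0))\ge\rho.$$
*For $\mu=0$ no dwell time is needed.*

*Proof.* Put
$$\epsilon=\frac\varepsilon3,\qquad\kappa=\frac1{(1-\epsilon)^2\,\nu T_c},\qquad\beta=3N\eta,\qquad R_0=1+\frac\zeta\kappa+\frac1{\mu\eta},$$
where the last term of $R_0$ is omitted if $\mu\in\{0,\infty\}$. We will choose a window length $H$, then $\eta$, then $r$, and finally $\rho$. Let $t_0$ be the first time at which $R\le R_0$. It is finite by Lemma 5.

*Step 1. A change of time.* Let $\Omega(s)=\omega(s)/s$. On $[0,t_0]$, introduce the time $\theta$ by $d\theta=\kappa\Omega(R)\,dt$, and denote its derivatives by primes. We claim that
$$x_i'=\Lambda_i+\xi_i,\qquad|\xi_i|\le\beta R,\tag{18}$$
where
$$\Lambda_i=\begin{cases}\sum_{j\in\mathcal N_i}(x_j-x_i)&\mu=0,\\ \sum_{j\in\mathcal N_i}(x_j-x_i)_+&0<\mu<\infty,\\ a_i&\mu=\infty.\end{cases}$$
This follows by adding three kinds of errors, all estimated with Lemma A.3 and $R\ge R_0$.

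* For $0\le s\le R$, we have $|\omega(s)/\Omega(R)-s|\le\eta R$.
* If $0<\mu<\infty$, a downward term satisfies $e^{-\mu s}\omega(s)/\Omega(R)\le1/\mu+\eta R\le2\eta R$.
* Each discontinuous term, and the disturbance, contributes at most $\zeta/(\kappa\Omega(R))\le\eta R$.

For a highest agent $i$ and a lowest agent $j$, we have $-mR\le\Lambda_i-\Lambda_j\le0$. For $\mu=0$ this uses $(x_i-x_k)+(x_k-x_j)=R$ for each of the $n$ agents $k$. Hence
$$-(m+2\beta)\le(\ln R)'\le2\beta.\tag{19}$$

*Step 2. There is $H$ such that, for all small $\eta$ and all $r$, $\ln R$ falls by at least $(1-\epsilon)\nu H$ over each $\theta$-window of length $H$.*

Let $\mu=0$, and let $D$ be the Euclidean distance from $x$ to $\mathbb R\mathbf 1$. Then $R/\sqrt2\le D\le\sqrt NR$. By Lemma 1 and (18), $D'\le(-\lambda^*+\sqrt{2N}\beta)D$ under any switching. So over a window $R$ is multiplied by at most
$$\sqrt{2N}\,e^{(-\lambda^*+\sqrt{2N}\beta)H}.$$
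This suffices for large $H$ and small $\eta$.

Let $\mu>0$. Consider first a $\theta$-interval of length at most $H$ with a constant graph. Shift it to start at $\theta=0$, with range $R_1$. Put $y_i=\max_kx_k-x_i$. By (18), for each neighbor $j$ of $i$,
$$y_i'\le-(y_i-y_j)_++2\beta R.$$
By (19), $R\le R_1e^{2\beta\theta}$. So the functions $\tilde y_i=y_i-R_1(e^{2\beta\theta}-1)$ satisfy both $\tilde y_i'\le0$ and $\tilde y_i'\le\tilde y_j-\tilde y_i$.

Fix an agent that is highest at $\theta=0$. For this agent $\tilde y\le0$. Induction on the graph distance $\ell$ from it gives
$$\tilde y_i(\theta)\le R_1e^{-\theta}\sum_{k<\ell}\frac{\theta^k}{k!}\le R_1(1+H)^Ne^{-\theta}.$$
If $\eta$ is so small that $e^{2\beta H}-1\le e^{-H}$, we conclude that $R(\theta)\le2(1+H)^Ne^{-\theta}R_1$.

Since $\Omega\ge\pi/\eta$, consecutive switches are at least $\kappa\pi t_d/\eta$ apart in the time $\theta$. For small $\eta$, a window therefore contains at most one switch. Over the window, $R$ is then multiplied by at most $4(1+H)^{2N}e^{-H}$. This is at most $e^{-(1-\epsilon)H}$ for large $H$.

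*Step 3. The deadline.* Assume also that $2\beta\le1$, and put $E=e^{\eta(N+1)H}$. By (19) and Lemma A.3, on each window $\Omega(R)$ stays within a factor $E$ of its initial value $\Omega_1$. So the window lasts at most $EH/(\kappa\Omega_1)$ in the original time. Since $d\tau=d(\ln R)/\Omega(R)$, Step 2 shows that $\tau(R)$ falls over the window by at least $(1-\epsilon)\nu H/(E\Omega_1)$.

The total fall of $\tau(R)$ is less than $1$, and a final incomplete window lasts at most $H\eta/\kappa$. Applying Lemma 5 from time $t_0$, we get
$$T\le\frac{E^2}{(1-\epsilon)\kappa\nu}+\frac{H\eta+N^3\tau(R_0)}\kappa=(1-\epsilon)E^2T_c+\frac{H\eta+N^3\tau(R_0)}\kappa.\tag{20}$$

*Step 4. The lower bound.* By (19), $\frac d{dt}\tau(R)=\kappa(\ln R)'\ge-\kappa(m+2\beta)$ on $[0,t_0]$. If $R(x(0))\ge\rho>R_0$, then
$$T\ge t_0\ge(1-\epsilon)^2\,\frac{\nu T_c}{m+2\beta}\,\big(\tau(\rho)-\tau(R_0)\big).\tag{21}$$

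As $\eta\to0$, we have $E\to1$ and $\beta\to0$. For fixed $\eta$, the number $R_0$ does not depend on $r$, so $\tau(R_0)\to0$ as $r\to\infty$. For fixed $\eta$ and $r$, $\tau(\rho)\to1$ as $\rho\to\infty$. Since $(1-\epsilon)^2>1-\varepsilon$, choosing the parameters in this order turns (20) and (21) into the two assertions. ∎

**Corollary 1.** *Let $N\ge9$. The consensus values of admissible protocols are exactly the $M_\mu$, $\mu\in[-\infty,\infty]$. Among the admissible protocols with value $M_\mu$, the infimum of the slack ratio is $\mathcal S_\mu$. The infimum is unchanged if $T_+$ and $T_-$ are also taken over disturbances with a given bound and switching signals with a given positive dwell time.*

*Proof.* Combine Theorems 1–3 with Lemma 5. Enlarging the set of solutions can only increase the ratio, and Theorem 3 covers the enlarged set. ∎

**Example 2.** Take $\mu=\infty$ and $\varepsilon=0.01$. One protocol of the form (17) then settles between $0.99\,T_c$ and $T_c$ from every sufficiently large disagreement. It does so on the path, on the complete graph, and on every other network allowed in Theorem 3, without knowing which one is present.

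## 4. Comparison and Discussion

Table 1 compares the results with the closest work on autonomous protocols.

| Reference | Protocols | Consensus value | Result on the slack |
|---|---|---|---|
| [9] | Sums of two powers | Average | Upper bounds on the settling time |
| [1], [2] | Larger parametric and functional families | Average, for the sum-over-edges form | Upper bounds; slack compared by simulation in [1] |
| This paper | All admissible protocols | Average | Infimum ratio $N/(2-2\cos(\pi/N))$ |
| This paper | All admissible protocols | Log-sum-exp mean | Infimum ratio $N-1$ |
| This paper | All admissible protocols | Maximum or minimum | Infimum ratio $1$ |

*Table 1. Results on the slack of autonomous consensus protocols. The last three rows assume $N\ge9$.*

The conservation condition (6) underlies the designs of Bauso, Giarré and Pesenti [4] and the characterization of Cortés [5]. Theorem 1 solves this condition simultaneously for all graphs, with neither the protocol nor the value assumed smooth. Nagumo [13] showed that the $M_\mu$ with finite $\mu$ are the quasi-arithmetic means that commute with translations. Here no quasi-arithmetic form is assumed. Hendrickx, Olshevsky and Tsitsiklis [14] study computable functions for anonymous automata with memory, where the class is far larger.

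Several ingredients of the protocols are borrowed. For $\mu=0$, (16) belongs to the family of [1]. The factor $\min\{1,e^{\mu s}\}$ is the Metropolis rule [15], and the discontinuous term of (17) is the max-consensus law of [5]. The estimate of $\dot P$ for $\mu=0$ is a discrete form of Picone's inequality, applied to the scalar settling times of the gaps.

The optimum for the average is approached with the exponents $1\pm\eta$ that already appear in [9]. The larger families of [1, 2] can improve a particular experiment, but they cannot lower the infimum of the worst-case ratio.

The results have the following limits.

* The ratio is taken over all connected graphs with at most $N$ vertices. The lower bounds do not cover a known graph or a smaller family of graphs. Nor do they cover agents with memory, absolute measurements or knowledge of their neighbors' degrees.
* Theorem 3 establishes sharpness and is not a practical tuning rule. Its gains and its threshold $\rho$ can be very large. If $L=0$ and $\mu\in\{0,\pm\infty\}$, rescaling $x$ and $r$ together makes $\rho$ as small as desired.
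* Under disturbances, the time of agreement is guaranteed but the value is not. Under (17) with $\zeta>0$, the common state may move after agreement, even if $d=0$.
* The number nine comes from Lemma 3 and is not claimed to be minimal.

## 5. Conclusion

For anonymous memoryless relative protocols with a graph-independent, locally Lipschitz consensus value, on all connected graphs with at most $N\ge9$ agents, the least slack is determined by the value being computed. The average costs a factor of order $N^3$, the log-sum-exp means cost a factor $N-1$, and the maximum and the minimum allow arbitrarily tight deadlines. No other value can be computed in fixed time in this class. For values other than the average, the least slack under switching with no known dwell time is not determined here.

## Appendix A. Some useful lemmas

**Lemma A.1.** *Let $A\subset\mathbb R$ be measurable, and suppose that $s+t\in A$ for a.e. $(s,t)\in A^2$. Then, up to a null set, $A$ is all of $\mathbb R$ or is contained in $(0,\infty)$ or in $(-\infty,0)$.*

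*Proof.* This is the classical Steinhaus argument. Let $O$ be the open set of points having a neighborhood that lies in $A$ up to a null set. Let $s,t$ be density points of $A$, and let $A'$ be the intersection of $A$ with a bounded open interval containing them. The convolution $1_{A'}*1_{A'}$ is continuous and positive at $s+t$. By Fubini's theorem it vanishes a.e. outside $A$. So $s+t\in O$. In particular $O+O\subset O$.

If $A$ has positive measure in both half-lines, then $O$ contains points of both signs. Being open, it contains two such points with a rational ratio, so $0\in O$. Adding a neighborhood of $0$ to itself repeatedly gives $O=\mathbb R$. ∎

**Lemma A.2.** *Let $\psi$ be measurable, real and nonzero a.e., with $\psi(-s)=1/\psi(s)$ and $\psi(s+t)=\psi(s)\psi(t)$ a.e. Then $\psi(s)=e^{\mu s}$ a.e. for some real $\mu$.*

*Proof.* The set $\{\psi>0\}$ is symmetric and has positive measure, and Lemma A.1 applies to it. So $\psi>0$ a.e.

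For real $c$, Lemma A.1 also applies to $\{s:\ln\psi(s)>cs\}$. Up to a null set, this set is disjoint from its negative, so it lies in a half-line. Hence, on $(0,\infty)$, either $s^{-1}\ln\psi(s)\le c$ a.e. or $s^{-1}\ln\psi(s)\ge c$ a.e. Since $c$ is arbitrary, this function is a.e. constant. ∎

**Lemma A.3.** *For $\omega$ in (1) and $\Omega(s)=\omega(s)/s$,*
$$\Omega\ge\frac\pi\eta,\qquad\Big|\frac{d\ln\Omega}{d\ln s}\Big|\le\eta,\qquad\Big|\frac{\omega(s)}{\omega(R)}-\frac sR\Big|\le\eta\quad(0\le s\le R).$$

*Proof.* The first two bounds follow from $\Omega(s)=\frac\pi\eta\cosh(\eta\ln(s/r))$. With $c=s/R$, the second gives $c^{1+\eta}\le\omega(s)/\omega(R)\le c^{1-\eta}$. The tangent lines at $c=1$ give $c^{1+\eta}\ge c-\eta$ and $c^{1-\eta}\le c+\eta$. ∎
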